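# Sharp forecast horizons for rotations hidden in hyperbolic chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal from a mixed-spectrum system has a chaotic part, which is soon lost, and a quasiperiodic part, which stays predictable if its frequencies are known. We ask how long it stays predictable when the system is unknown and $N$ consecutive noise-free states are seen through a $C^r$ embedding. We treat systems that mix exponentially relative to a typical rotation of $\mathbb T^k$, and whose invariant measure is preserved by a $C^r$ action that shifts the phases. For these we construct one forecaster that recovers the quasiperiodic part at all lead times up to $N^{\kappa-\epsilon}$, where
$$\kappa=\min\{3/2+r/D,\;1+r/k\}$$
and $D$ is a nearest-neighbor dimension of the invariant measure. It rests on estimating Koopman eigenfrequencies to within $N^{-\kappa+\epsilon}$. For the product of a mixing hyperbolic attractor with a typical rotation, we prove that the exponent $\kappa$ is minimax optimal. For the Lorenz attractor times a typical rotation, smoothly observed, every polynomial horizon is attainable.

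## 1 Introduction

Many physical signals consist of regular cycles mixed with chaotic fluctuations. Berry and Das [1] placed the learning of such signals in a common framework and compared two modes of forecasting. The *direct* mode regresses a future value on the present state. At long lead times it retains only the discrete spectral component of the signal. The *iterative* mode learns one step and repeats it. Its error is controlled by Lyapunov exponents, and in their experiments it loses the discrete component too. The first problem they leave open is to find a *multi-modal* forecast with the merits of both.

Their analysis assumes unlimited data. A record of length $N$ contains no training pairs for a direct forecast beyond lead time $N$. Moreover, the discrete component is lost once the errors in its frequencies have accumulated. So the question behind multi-modal forecasting is quantitative: *for how long can any method retain the discrete component?*

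If the chaos is treated as noise, the classical answer is $N^{3/2}$ [2]. We show that determinism can be worth much more. Regression in the embedding space has accuracy about $N^{-r/D}$, and this gain *multiplies* the classical one, up to a cap set by small divisors. For hyperbolic systems we show that nothing does better.

**The framework.** Let $f$ be a $C^1$ map of a smooth manifold $\tilde\Omega$, preserving a probability measure $\mu$ with compact support $\Omega$. Fix an integer $r\ge1$.

**Assumption 1.** There are a $C^r$ map $\Theta:\tilde\Omega\to\mathbb T^k$, $k\geq 1$, and a $\mu$-preserving $C^r$ action $(S_v)_{v\in\mathbb R^k}$ on $\tilde\Omega$, such that $\Theta\circ f=\Theta+\rho$ and $\Theta\circ S_v=\Theta+v$.

Then $\Theta_*\mu$ is Lebesgue measure. The conditional measures $\mu_\theta$ on the level sets of $\Theta$ have a continuous version, with $(S_v)_*\mu_\theta=\mu_{\theta+v}$ and $f_*\mu_\theta=\mu_{\theta+\rho}$. They may be fractal.

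**Assumption 2.** There are $C,c>0$ such that for all $\theta$, all $t\ge0$ and all Lipschitz functions $a,b$,
$$|\mu_\theta(a\cdot b\circ f^t)-\mu_\theta(a)\mu_{\theta+t\rho}(b)|\le Ce^{-ct}\|a\|_{\rm Lip}\|b\|_{\rm Lip}.$$

Write $\|\cdot\|_{\mathbb T}$ for the distance to the integer lattice, and $e(x)=e^{2\pi ix}$. The next condition holds for almost every $\rho$.

**Assumption 3.** For each $\tau>0$ there is $c_\tau>0$ such that $\|j\cdot\rho\|_{\mathbb T}\ge c_\tau|j|^{-k-\tau}$ for $j\in\mathbb Z^k\setminus\{0\}$, and $\|t\rho\|_{\mathbb T}\ge c_\tau t^{-1/k-\tau}$ for integers $t\ge1$.

**Assumption 4.** The measurement $\phi:\tilde\Omega\to\mathbb R^d$ is $C^r$, and $\Phi$ is a $C^r$ embedding of a neighborhood of $\Omega$ in $\mathbb R^L$.

Delay coordinates are the standard source of $\Phi$ [3]. The *record* is $(\phi(\omega_t),\Phi(\omega_t))_{0\le t\le N}$, where $\omega_t=f^t\omega_0$ and $\omega_0\sim\mu$. A *forecaster* is a function of the record, possibly randomized. It is not given $f,\Theta,S,\rho,k$ or $\mu$.

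**Koopman operator.** By Assumption 2, the closed span $\mathcal D$ of the Koopman eigenfunctions consists of the $L^2$ functions of $\Theta$. The eigenfrequencies are the numbers $j\cdot\rho$. The components of $\phi$ in $\mathcal D$ and $\mathcal D^\perp$ are
$$\phi^{(d)}(\omega)=\mu_{\Theta(\omega)}(\phi),\qquad \phi^{(c)}=\phi-\phi^{(d)}.$$

**Spacing of the data.** Let $h_N(\omega)=\inf\{h:\mu(B(\omega,h))\ge1/N\}$, with open balls. Define $D$ and $\kappa$ by
$$\frac rD=\liminf_{N\to\infty}\frac{\log\|h_N^{-r}\|_{L^2(\mu)}}{\log N},\qquad \kappa=\min\Big\{\frac32+\frac rD,\;1+\frac rk\Big\}.\tag{1}$$
The number $D$ is a version of the dimension function of Badii and Politi [4], and may depend on $r$. If $\mu(B(\omega,h))\asymp h^{D_0}$ on $\Omega$, then $D=D_0$. In general $\mu(B(\omega,h))\le Ch^k$, so $D\ge k$. A covering argument shows that $D$ is at most the upper box dimension of $\Omega$.

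**Outline.** Sections 2 and 3 state the results. Section 4 gives examples and discusses earlier work. Section 5 collects tools on averages, and Sections 6–8 contain the proofs.

## 2 Learning the eigenfrequencies

A periodogram locates the frequencies present in $\phi$ to within $1/N$; see Section 7. The first theorem refines any such estimate.

**Theorem 1 (Eigenfrequencies).** *Let Assumptions 1–4 hold and let $\epsilon>0$. There is a randomized procedure, depending only on $N,L,r,\epsilon$, that turns the states $\Phi(\omega_0),\dots,\Phi(\omega_N)$ and a trial frequency $\tilde\alpha$ into a frequency $\hat\alpha$ with the following property. With probability $1-O(N^{-c})$ for some $c>0$, for all $|j|\le\log^2N$ and all $\tilde\alpha$,*
$$\|\tilde\alpha-j\cdot\rho\|_{\mathbb T}\le1/N\quad\Longrightarrow\quad\|\hat\alpha-j\cdot\rho\|_{\mathbb T}\le N^{-\kappa+\epsilon}.$$

Theorem 1 is proved in Section 6.

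**Remark (Origin of the exponent).** The procedure learns an eigenfunction from the early data, with error about $N^{-r/D}$. It then uses this function to read the phase on two later blocks. The mean reading error is the same on both blocks and cancels. Its fluctuation is smaller by a factor $N^{-1/2}$. Dividing by the time between the blocks gains another $N^{-1}$. The cap $1+r/k$ arises because $N$ steps of the rotation resolve the torus only to scale $N^{-1/k}$.

## 3 Forecasts from a finite record

**Theorem 2 (Long-range forecast).** *Let Assumptions 1–4 hold and let $\epsilon>0$. There are forecasters $F_{N,n}$, depending only on $N,n,d,L,r,\epsilon$, such that*
$$\lim_{N\to\infty}\ \sup_{1\le n\le N^{\kappa-\epsilon}}\mathbb E\,\big|F_{N,n}-\phi^{(d)}(\omega_{N+n})\big|^2=0.$$
*Hence, on this range, their RMS error in forecasting $\phi(\omega_{N+n})$ tends uniformly to $\|\phi^{(c)}\|_{L^2(\mu)}$.*

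Theorem 2 is proved in Section 7.

**Remark (Uniformity).** The estimates in both proofs depend only on $\mu,\Theta,S$, the constants in Assumptions 2 and 3, the Lipschitz constant of $f$, and $C^r$ bounds for $\phi$, $\Phi$ and a left inverse of $\Phi$.

**The hyperbolic setting.** Let $T$ be a $C^\infty$ diffeomorphism of a compact manifold $M$. Let $\nu$ be the SRB measure of a topologically mixing hyperbolic attractor that is not a point. Put
$$f_\rho(x,\theta)=(Tx,\theta+\rho),\qquad \mu=\nu\times{\rm Leb},\qquad S_v(x,\theta)=(x,\theta+v).$$
Let $\mathcal R$ be a set of vectors satisfying Assumption 3 with common constants, and let $\rho\in\mathcal R$ be a Lebesgue density point. Almost every $\rho$ admits such a set. Let $\phi$ be a $C^\infty$ measurement whose delay map $(\phi,\dots,\phi\circ f_\rho^{Q-1})$ is an embedding for some $Q\ge1$. The case $Q=1$ is observation of the full state.

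We allow only a small uncertainty about the frequencies and the sensor:
$$\mathcal C_N=\{(\rho',\psi):\ \rho'\in\mathcal R,\ |\rho'-\rho|\le1/\log N,\ \|\psi-\phi\|_{C^r}\le1/\log N\}.$$
With $\omega_t=f_{\rho'}^t\omega_0$, the minimax error is
$$\mathcal E(N,n)=\inf_F\sup_{(\rho',\psi)\in\mathcal C_N}\Big(\mathbb E\big|F(\psi(\omega_0),\dots,\psi(\omega_N))-\psi(\omega_{N+n})\big|^2\Big)^{1/2}.$$
The infimum includes forecasters that know $T$, $\rho$ and $\phi$.

**Theorem 3 (Three plateaus).** *In the hyperbolic setting there are $0<c_1<C_1$ such that, for each $\epsilon>0$, the following limits hold as $N\to\infty$, uniformly in $n$.*

1. *$\mathcal E(N,n)\to0$ for $n\le c_1\log N$.*
2. *$\mathcal E(N,n)\to\|\phi^{(c)}\|_{L^2(\mu)}$ for $C_1\log N\le n\le N^{\kappa-\epsilon}$.*
3. *$\mathcal E(N,n)\to\|\phi-\mu(\phi)\|_{L^2(\mu)}$ for $n\ge N^{\kappa+\epsilon}$, along an infinite sequence of $N$. This is the full sequence if the lower limit in (1) is a limit.*

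Thus, when $\phi^{(d)}$ is not constant, $\kappa$ is exactly the critical exponent. No combination of direct, iterative or ensemble forecasts can raise it.

One-step learning is often analyzed as regression on independent snapshots. The next result shows what that loses.

**Proposition 4 (Snapshots).** *In the hyperbolic setting, replace the record by measurements along $N$ independent orbit segments of a fixed length. Let $\epsilon>0$. For any estimators $\hat\rho$,*
$$\inf_{\mathcal C_N}\mathbb P\big(|\hat\rho-\rho'|\le N^{-1/2-r/D-\epsilon}\big)\to0$$
*along a sequence of $N$ as in Theorem 3(3).*

Theorem 3 and Proposition 4 are proved in Section 8.

## 4 Examples and discussions

Assumptions 1 and 2 hold in the following cases.

1. The product of a rotation with any map that mixes Lipschitz functions exponentially.
2. A periodically forced flow whose stroboscopic map mixes Lipschitz functions exponentially, sampled at $\rho$ times the forcing period. Here $k=1$ and $S$ is the flow itself.

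For an area-preserving Anosov map of $\mathbb T^2$ times a circle rotation, $D=3$, and the sharp horizon is $N^{3/2+r/3}$.

The classical Lorenz flow mixes exponentially [5, Theorem 1.1]. Its product with a circle rotation is the mixed-spectrum example of [1]. There $k=1$ and $D\le4$, so $\kappa\ge3/2+r/4$. Taking $r$ large gives the following.

**Corollary 5.** *Let $f$ be the product of a time-$\Delta t$ map of the classical Lorenz flow, with its physical measure, and a circle rotation satisfying Assumption 3. Let Assumption 4 hold with $\phi,\Phi\in C^\infty$. For every $A>0$ there are forecasters for which the limit in Theorem 2 holds on the range $n\le N^A$.*

### 4.1 Related methods

Hannan [2] proved the rate $N^{-3/2}$ for the frequency of a sinusoid in stationary noise. Leung and Huang [6] proposed using the geometry of a chaotic background to improve parameter estimates. Lange, Brunton and Kutz [7] give algorithms for long-term forecasting by fitting frequencies.

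The closest work is that of Das and Giannakis [8]. They identify eigenfrequencies by testing whether a Fourier wave along the orbit extends to a regular function of the state, and they prove consistency. Our fitting step uses their idea. We know of no earlier theorem giving a rate beyond $N^{-3/2}$ for an unknown system with a chaotic component, or a matching lower bound.

Several other ingredients are borrowed.

- Local polynomial forecasting goes back to Farmer and Sidorowich [9], and analogue forecasting to Lorenz [10].
- Smoothly weighted averages along rotations are due to Laskar and to Das and Yorke [11]. See [12] for their use in Koopman algorithms.
- Multiplying an approximation error by a Monte Carlo error is Bakhvalov's principle for quadrature [13].
- Medians of block averages [14], sample splitting, and the van der Corput proof of the uniform Wiener–Wintner theorem are standard devices.

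### 4.2 Future work

Our results are asymptotic and noise-free, and the procedure has not been tuned for practice. We do not identify the best constants $c_1,C_1$, and we prove no lower bound for the Lorenz example. Dissipative systems forced at two or more frequencies need not satisfy Assumption 1. Their horizon remains open.

## 5 Averages over blocks

**Conventions.** In Sections 5–7 we identify $\omega$ with $\Phi(\omega)$, so that $\Omega\subset\mathbb R^L$. Using a left inverse of $\Phi$ and a cutoff, extend $e(j\cdot\Theta)$ and $(v,y)\mapsto S_vy$, $|v|\le1$, to $C^r$ maps defined for all $y\in\mathbb R^L$. The first has $C^r$ norm $O(1+|j|^r)$. Note that $k\le L$.

We condition on $\Theta(\omega_0)=\theta$. All estimates are uniform in $\theta$. Fix $\epsilon\in(0,1/10)$, on which constants may depend, and put
$$\lambda=\lceil\log N\rceil,\qquad s=N^{-(1-\epsilon)/k}.$$
*With high probability* means with probability $1-O(N^{-c})$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. We omit negligible additive terms, since all thresholds below are at least fixed powers of $1/N$.

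A function is *tame* if its Hölder norm near $\Omega$, for a fixed exponent, is $N^{O(1)}$. By mollification and Assumption 2, tame functions have negligible covariance at time lags of at least $\lambda^2$.

Fix an odd integer $J>2L/\epsilon$. Put $\ell=\lfloor N/\lambda^{J+3}\rfloor$ and $t_i=\ell\lambda^i$. *Block $i$* consists of the times $t_i+t$ with $0\le t\le\ell$. Blocks $1,\dots,J$ are for training, and blocks $J+1,J+2$ are for testing.

**Lemma 6 (Independent blocks).** *On an extended probability space there are independent points $\omega^{(i)}\sim\mu_{\theta+t_i\rho}$ such that, with high probability, $|\omega_{t_i+t}-f^t\omega^{(i)}|\le e^{-\ell}$ for all $i\le J+2$ and $0\le t\le\ell$.*

*Proof.* Choose $\Lambda\ge1$ with ${\rm Lip}(f|_\Omega)\le e^\Lambda$, and set $\xi=e^{-2\Lambda\ell}$. Take a partition of unity $(g_u)$ on $\Omega$ with $O(\xi^{-L})$ members, supports of diameter at most $\xi$, and Lipschitz norms $O(1/\xi)$.

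The function $\prod_{i<p}g_{u_i}\circ f^{t_i}$ has Lipschitz norm $O(\xi^{-1}e^{\Lambda t_{p-1}})$, and $t_p=\lambda t_{p-1}$. Assumption 2 and induction on $p$ give
$$\Big|\mathbb E\prod_ig_{u_i}(\omega_{t_i})-\prod_i\mu_{\theta+t_i\rho}(g_{u_i})\Big|\le Ce^{-c\ell\lambda}.$$
There are only $e^{O(\ell)}$ tuples $(u_i)$, so the sum of these errors is negligible.

Give each point $y$ the random label $u$ with probability $g_u(y)$. The labels of $(\omega_{t_i})_i$ and those of an independent tuple then have laws at negligible total variation distance. Couple them to agree. Points with equal labels are within $\xi$, and $\xi e^{\Lambda\ell}\le e^{-\ell}$. ∎

The procedure begins by rounding all states to a randomly translated grid of mesh $e^{-\lambda^2}$. With high probability, the true blocks and the independent ones have the same rounding. We may therefore assume that the blocks are independent orbits, whose points we denote by $y_{t_i+t}$. We condition on the grid. Rounding changes tame functions negligibly, and we suppress it from now on.

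Fix a nonzero $w\in C_c^\infty(0,1)$ with $w\ge0$. Let the weights $w_t$ be proportional to $w(t/\ell)$ and sum to one. Fix a smooth $\varphi$ supported in the unit ball of $\mathbb R^k$, with integral one and vanishing moments of orders $1,\dots,r-1$. Define
$$W_i(a)=\sum_tw_t\,a(y_{t_i+t}),\qquad Ka=\int a\circ S_{sv}\,\varphi(v)\,dv.$$

**Lemma 7 (Weighted averages).** *Let $a$ and $b\ge0$ be tame, with $b\circ S_v\le Cb$ on $\Omega$ for $|v|\le s$. Then:*

1. *${\rm Var}\,W_i(a)\le N^{-1+o(1)}\,\mathbb EW_i(|a|^2)$.*
2. *$\mathbb EW_i(b)\le C\mu(b)$.*
3. *If $|a-Ka|\le b$ on $\Omega$, then $|\mathbb EW_i(a)-\mu(a)|\le C\mu(b)$.*

*Proof.* For (1), discard the lags exceeding $\lambda^2$. Bound the other covariances by Cauchy–Schwarz, and use $w_t\le C/\ell$.

The function $\theta'\mapsto\mu_{\theta'}(Ka)$ has mean $\mu(a)$. Its $j$-th Fourier coefficient is $O(\|a\|_\infty(1+s|j|)^{-A})$ for every $A$. So the modes with $|j|>N^{(1-\epsilon/2)/k}$ have negligible sum. For the other nonzero modes, Assumption 3 gives $\ell\|j\cdot\rho\|_{\mathbb T}\ge N^{\epsilon/4}$. Then $\sum_tw_te(tj\cdot\rho)$ is negligible, by Poisson summation. Hence $\mathbb EW_i(Ka)=\mu(a)$, up to a negligible term.

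This argument did not use the vanishing moments. Applied with a nonnegative $\varphi$, for which $b\le CKb$, it gives (2). Part (3) follows from these two facts. ∎

## 6 Proof of Theorem 1

It suffices to prove the bound $N^{-\kappa+5r\epsilon}$.

### 6.1 The procedure

**Cells.** A *cell* consists of a dyadic width $h\in[1/N,\lambda^{-2}]$ and a center $q\in h\mathbb Z^L$. Put
$$\eta_q(y)=\exp\Big(-\sqrt{1+|y-q|^2/h^2}\Big),\qquad m_q=\mu(\eta_q),\qquad \hat m_q=\operatorname*{median}_{i\le J}W_i(\eta_q).$$
The cell is *retained* if $\hat m_q\ge N^{-1+3\epsilon}$. Choose the width $h$ maximizing $h^{-2r}\sum_{q\ \rm retained}\hat m_q$, and use only the retained cells of that width. If no cell is retained, return $\tilde\alpha$.

**Cutoffs.** On a fractal set, a polynomial fit can be poor on rarely visited parts of a cell. We must suppress those parts while keeping smoothness in the phase directions. We do so using a small power of $|p|$, whose averages concentrate for any $\mu$.

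Let $\mathcal P$ be the real polynomials of degree less than $r$ on $\mathbb R^L$, with coefficient norm $\|p\|$. Put $\delta=(\lambda^2h)^r$ and $\gamma=\epsilon/(3r)$. Define the *gauges*
$$G_q(p)=\frac{\mu(\eta_q|p|^\gamma)}{m_q}+(\delta\|p\|)^\gamma,\qquad \hat G_q(p)=\frac{\operatorname{median}_{i\le J}W_i(\eta_q|p|^\gamma)}{\hat m_q}+(\delta\|p\|)^\gamma.$$
An *extremal basis* for a gauge $G$ is a basis $(p_l)$ of $\mathcal P$ that maximizes the absolute determinant subject to $G(p_l)\le1$. By Cramer's rule, the coordinates of any $p$ in this basis are at most $G(p)^{1/\gamma}$ in modulus. Using an extremal basis for $\hat G_q$, put
$$E_q=\Big(1+\sum_lp_l^2\Big)^{1/2},\qquad \chi_q=\eta_q/E_q^2,\qquad \chi=\sum_q\chi_q.$$

**Fitting.** For a frequency $\alpha'$, let $P_q^{\alpha'}$ be the complex polynomial of degree less than $r$ minimizing
$$\sum_{i\le J}\frac{\sum_tw_t\,\eta_q(y_{t_i+t})\,\big|p(y_{t_i+t})-e((t_i+t)\alpha')\big|^2}{W_i(\eta_q)+\hat m_q}+\delta^2\|p\|^2.\tag{2}$$

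**Testing.** For $i=J+1,J+2$, put
$$Z_i(\alpha')=\frac1{W_i(\chi)}\sum_tw_t\,e(-(t_i+t)\alpha')\sum_q(\chi_qP_q^{\alpha'})(y_{t_i+t}).$$
Return a minimizer $\hat\alpha$ of $|Z_{J+1}-Z_{J+2}|$ over $\|\alpha'-\tilde\alpha\|_{\mathbb T}\le1/N$.

### 6.2 Regularity along the phases

The weight $\eta_q$ is negligible outside $B_q=B(q,\lambda^2h)$. Also,
$$m_q\le C(\lambda^2h)^k,\qquad \eta_q\circ S_v\asymp\eta_q\ \text{ on }\Omega\text{ for }|v|\le h.\tag{3}$$

**Lemma 8.** *Suppose $m_q\ge1/N$. Let $E=(1+\sum p_l^2)^{1/2}$, where $(p_l)$ is an extremal basis for a gauge that is within fixed factors of $G_q$. For $p\in\mathcal P$, $y\in\Omega\cap B_q$, $|v|\le h$ and multi-indices $|\beta|\le r$,*
$$h^{|\beta|}\,|\partial_v^\beta\,p(S_vy)|\le C\,G_q(p)^{1/\gamma}E(y).$$

*Proof.* Taylor expansion in $(v,y)$ at $(0,q)$ gives
$$p(S_vy)=\sum_{|\beta|<r}(v/h)^\beta p^{(\beta)}(y)+{\rm Rem}(v,y).$$
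Here $p^{(\beta)}\in\mathcal P$ and $\|p^{(\beta)}\|\le C\|p\|$. On the stated range, $h^{|\beta|}|\partial_v^\beta{\rm Rem}|\le C\delta\|p\|$ for $|\beta|\le r$.

Polynomials in $v/h$ of degree less than $r$ form a fixed finite-dimensional space. By compactness of its unit sphere,
$$\sum_\beta|p^{(\beta)}(y)|^\gamma\le Ch^{-k}\int_{|v|\le h}|p(S_vy)|^\gamma dv+C(\delta\|p\|)^\gamma.$$
Multiply by $\eta_q(y)$ and integrate over $B_q$. Then use (3) and the invariance of $\mu$ under $S_v$. The complement of $B_q$ contributes a negligible multiple of $\|p\|^\gamma$. We obtain $G_q(p^{(\beta)})\le CG_q(p)$.

Expansion in the basis now gives $|p^{(\beta)}|\le CG_q(p)^{1/\gamma}E$. Since $\delta\|p\|\le G_q(p)^{1/\gamma}$, the lemma follows. ∎

### 6.3 The training blocks

**Lemma 9.** *With high probability, every cell of every width has the following properties.*

1. *If $m_q<N^{-1+2\epsilon}$, the cell is not retained.*
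2. *Otherwise, more than half of the training blocks satisfy*
$$|W_i(\eta_q)-m_q|\le\tfrac14m_q,\qquad |W_i(\eta_q|p|^\gamma)-\mu(\eta_q|p|^\gamma)|\le\tfrac14m_qG_q(p)\quad\text{for all }p\in\mathcal P.\tag{4}$$
*In particular $\hat m_q\asymp m_q$ and $\hat G_q\asymp G_q$.*

*Proof.* Cells far from $\Omega$ have negligible weight and are never retained, so only $O(N^L)$ cells matter. It suffices to show that a given block fails at a given cell with probability $O(N^{-\epsilon})$. Indeed, a majority then fails with probability $O(N^{-\epsilon J/2})$, and $\epsilon J/2>L$.

In case (1), if $h\ge s$, Lemma 7 gives $\mathbb EW_i(\eta_q)\le CN^{-1+2\epsilon}$. If $h<s$, bound $\eta_q$ by the weight with the same center and width $s$. By (3) the same estimate holds. Markov's inequality gives $\mathbb P(W_i(\eta_q)\ge N^{-1+3\epsilon})=O(N^{-\epsilon})$.

In case (2), (3) gives
$$s/h\le N^{-\epsilon/(2k)}.\tag{5}$$
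Take $E$ from an extremal basis for $G_q$. Let $G_q(p)\le1$ and $a=\eta_q|p|^\gamma$. By Lemma 8,
$$|a-Ka|\le C(s/h)^\gamma\eta_qE^\gamma,$$
and the right side satisfies the hypothesis on $b$ in Lemma 7. Since $\mu(\eta_qE^\gamma)\le Cm_q$, the bias of $W_i(a)$ is $o(m_q)$.

Next, $\|p\|\le1/\delta\le N^r$, so $a^2\le CN^{2\epsilon/3}\eta_q$. Hence
$${\rm Var}\,W_i(a)\le N^{-1+2\epsilon/3+o(1)}m_q\le N^{-\epsilon}m_q^2.$$
The same bounds hold for $a=\eta_q$. So a deviation by any fixed fraction of $m_q$ has probability $O(N^{-\epsilon})$.

Finally, in the chosen basis $\{G_q\le1\}$ lies in the unit cube. If the coordinates of $p$ and $p'$ differ by at most $\xi$, then
$$\big||p|^\gamma-|p'|^\gamma\big|\le\xi^\gamma\sum_l|p_l|^\gamma.$$
Apply the deviation bound to the basis and to a $\xi$-net of $\{G_q\le1\}$, with $\xi$ a small constant. This is a bounded number of polynomials. Together with homogeneity, it yields (4). ∎

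From now on we condition on training blocks satisfying Lemma 9. Let $\bar\eta=\sum_q\eta_q$, summed over the cells used, and let $m=\mu(\bar\eta)$. Note that $\bar\eta\le C$. We claim that
$$h^{-2r}m\ge N^{2(1-4\epsilon)r/D-o(1)}.\tag{6}$$

Put $N_1=\lfloor N^{1-4\epsilon}\rfloor$, so that $h_{N_1}\ge1/N$. Let $h'$ be an admissible width. If $h_{N_1}(y)<h'$, the cell of width $h'$ nearest to $y$ has $\eta_q(y)\ge c$ and $m_q\ge c/N_1$. It is therefore retained. So the retained cells of width $h'$ have total mass at least $c\,\mu\{h_{N_1}<h'\}$. Summing over dyadic widths and using the choice of $h$, we get
$$\int h_{N_1}^{-2r}d\mu\le C\lambda^{4r}+C\lambda\,h^{-2r}m.$$
By (1), this proves (6). In particular some cell is retained, $m\ge cN^{-1+3\epsilon}$, and $\delta\le N^{-c}$.

### 6.4 The test blocks

Let $[p]^2$ denote the expression (2) with all target values replaced by zero. Apply Jensen's inequality on one block satisfying (4). This gives $G_q(p)^{1/\gamma}\le C[p]$ for real $p$. We treat complex polynomials through their real and imaginary parts.

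The minimizer of (2) is linear in the targets. Targets bounded by $B$ give $[P]\le\sqrt J B$. Therefore
$$|P_q^{\alpha'}|\le CE_q,\qquad |\partial_{\alpha'}P_q^{\alpha'}|\le Ct_JE_q.\tag{7}$$

Now let $\alpha=j\cdot\rho$ with $|j|\le\log^2N$. At $\alpha'=\alpha$ the targets are the values of the eigenfunction $z=e(j\cdot(\Theta-\theta))$, whose $C^r$ norm is $N^{o(1)}$. Let $p^*$ be its Taylor polynomial of degree $r-1$ at $q$. The value of (2) at $p^*$ is at most $N^{o(1)}\delta^2$. Hence $[P_q^\alpha-p^*]\le N^{o(1)}\delta$.

Write $\partial^\beta a(y)=\partial_v^\beta a(S_vy)|_{v=0}$. Apply Lemma 8 to $P_q^\alpha-p^*$ and to the basis polynomials, and Taylor's theorem to $p^*-z$. On $\Omega\cap B_q$, for $|\beta|\le r$, this gives
$$h^{|\beta|}|\partial^\beta(P_q^\alpha\bar z-1)|\le N^{o(1)}\delta E_q,\qquad h^{|\beta|}|\partial^\beta E_q^{-2}|\le CE_q^{-2}.$$
Also $h^{|\beta|}|\partial^\beta\eta_q|\le C\eta_q$. Put $g=\sum_q\chi_q(P_q^\alpha\bar z-1)$. Then on $\Omega$,
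$$h^{|\beta|}\big(|\partial^\beta\chi|+|\partial^\beta\bar\eta|\big)\le C\bar\eta,\qquad h^{|\beta|}|\partial^\beta g|\le N^{o(1)}\delta\,\bar\eta.\tag{8}$$
Moreover $\mu(\eta_qE_q^\gamma)\le Cm_q$. By Markov's inequality, $E_q$ is bounded on half of the mass of $\eta_q\mu$. Thus $\mu(\chi)\ge cm$.

Let $a$ be one of $\chi$, $\bar\eta$, $g/\delta$. These functions are tame and independent of the test blocks. By (8), Taylor's theorem in $v$ and the vanishing moments of $\varphi$,
$$|a-Ka|\le N^{o(1)}(s/h)^r\bar\eta,\qquad |a|^2\le N^{o(1)}\bar\eta.$$
For $i=J+1,J+2$, Lemma 7 gives
$$\mathbb E|W_i(a)-\mu(a)|\le N^{o(1)}m\,\Xi,\qquad \Xi=(Nm)^{-1/2}+(s/h)^r.$$

Put $\epsilon'=\epsilon/(4L)$. With high probability all these deviations are at most $N^{\epsilon'}m\,\Xi$, for all $|j|\le\log^2N$ at once. By (5), $N^{\epsilon'}\Xi\to0$. Consequently
$$Z_i(\alpha)=1+\frac{W_i(g)}{W_i(\chi)}=1+\frac{\mu(g)}{\mu(\chi)}+O\big(N^{\epsilon'+o(1)}\delta\,\Xi\big).$$
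The bias $\mu(g)/\mu(\chi)$ tends to zero and does not depend on $i$. So $|Z_i(\alpha)|\ge1/2$, and
$$\zeta:=|Z_{J+1}(\alpha)-Z_{J+2}(\alpha)|\le N^{\epsilon'+o(1)}\big(h^r(Nm)^{-1/2}+s^r\big).$$

By (7) and $W_i(\bar\eta)\le CW_i(\chi)$, the function $u\mapsto e(t_iu)Z_i(\alpha+u)$ has derivative $O(t_J)$. Recall that $t_{J+2}=\lambda t_{J+1}=\lambda^2t_J\le N/\lambda$. For $|u|\le2/N$ it follows that
$$|Z_{J+1}(\alpha+u)-Z_{J+2}(\alpha+u)|\ge2(t_{J+2}-t_{J+1})|u|-Ct_J|u|-\zeta\ge t_{J+2}|u|-\zeta.$$
The true frequency $\alpha$ competes in the minimization, so $\|\hat\alpha-\alpha\|_{\mathbb T}\le2\zeta/t_{J+2}$. By (6) and the definition of $s$, this is at most $N^{-\kappa+5r\epsilon}$. ∎

## 7 Proof of Theorem 2

We may assume $d=1$ and $\epsilon<1/(2L)$, so that $\kappa-\epsilon>1$. The function $\theta'\mapsto\mu_{\theta'}(\phi)$ is Lipschitz. Its Fourier coefficients $\phi_j$ are therefore $O(1/|j|)$. Put
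$$\Pi(\alpha')=\frac1N\sum_{t<N}\phi(\omega_t)e(-t\alpha'),$$
and let $\Pi^{(c)}$ be the same sum for $\phi^{(c)}$.

**Continuous component.** The functions $b_u=\phi^{(c)}\cdot\phi^{(c)}\circ f^u$ are uniformly bounded, with Lipschitz norm $O(e^{\Lambda u})$. Their mean under every $\mu_{\theta'}$ is $O(e^{-cu})$. By Assumption 2, their $N$-step averages have variance $O(u/N)$ for $u\ge1$. Van der Corput's inequality with $H=\lfloor N^{1/3}\rfloor$ gives
$$\mathbb E\sup_{\alpha'}|\Pi^{(c)}(\alpha')|^2\le\frac CH+\frac{CH}N+\frac CH\sum_{u=1}^H\Big(e^{-cu}+\sqrt{u/N}\Big)=O(N^{-1/3}).$$

**Discrete component.** Replace $\phi^{(d)}$ by its Fejér mean of degree $N^{1/(10k)}$. The uniform error is $O(N^{-c})$. There remain $O(N^{1/10})$ frequencies, which are $N^{-1/5}$-separated by Assumption 3. With high probability, uniformly in $\alpha'$,
$$\Pi(\alpha')=\phi_je(j\cdot\theta)\,\frac1N\sum_{t<N}e\big(t(j\cdot\rho-\alpha')\big)+O(N^{-c}),\tag{9}$$
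where $j\cdot\rho$ is the remaining frequency nearest to $\alpha'$.

**The forecaster.** Repeatedly choose a maximizer $\tilde\alpha$ of $|\Pi|$ outside the open $N^{-1/2}$-neighborhoods of earlier choices. Stop when the maximum is below $1/\lambda$, or after $\lambda^3$ choices.

By (9), each choice lies within $O(\lambda/N)$ of some $j\cdot\rho$ with $|\phi_j|\ge1/(2\lambda)$. Hence $|j|=O(\lambda)$. Distinct choices have distinct $j$, so by Parseval's identity there are $O(\lambda^2)$ choices. Every $j$ with $|\phi_j|\ge2/\lambda$ occurs. Comparing $|\Pi(\tilde\alpha)|$ with $|\Pi(j\cdot\rho)|$ in (9) gives, for a smaller $c$,
$$\|\tilde\alpha-j\cdot\rho\|_{\mathbb T}\le N^{-1-c},\qquad \Pi(\tilde\alpha)=\phi_je(j\cdot\theta)+O(N^{-c}).$$

Refine each $\tilde\alpha$ to $\hat\alpha$ by Theorem 1, with $\epsilon/2$. Let $\vartheta(x)=\min\{1,\max\{0,\lambda x-2\}\}$, and define
$$F_{N,n}={\rm Re}\sum_{\tilde\alpha}\vartheta(|\Pi(\tilde\alpha)|)\,\Pi(\tilde\alpha)\,e\big((N+n)\hat\alpha\big).$$
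For $n\le N^{\kappa-\epsilon}$ each phase error is $O(N^{-\epsilon/2})$. So, with high probability and uniformly in $n$,
$$F_{N,n}=\sum_j\vartheta(|\phi_j|)\,\phi_j\,e\big(j\cdot\Theta(\omega_{N+n})\big)+o(1).$$
The trigonometric polynomial on the right converges to $\phi^{(d)}$ in $L^2(\mu)$. The exceptional event contributes $o(1)$, because $F_{N,n}=O(\lambda^3)$ always. Averaging over $\theta$ completes the proof. ∎

## 8 Proofs of Theorem 3 and Proposition 4

Embed $M\times\mathbb T^k$ smoothly in some $\mathbb R^L$. Extend $\phi$ to a compactly supported smooth function there. We use two standard properties of $\nu$.

**(F1)** If $A$ is Lipschitz for the maximum metric and $b$ is Lipschitz, then, uniformly in $p$,
$$\big|{\rm Cov}_\nu\big(A(x,\dots,T^px),\,b(T^{p+t}x)\big)\big|\le Ce^{-ct}\|A\|_{\rm Lip}\|b\|_{\rm Lip}.$$
Indeed, $\nu$ is the Hölder image of an exponentially $\psi$-mixing Gibbs measure [15, Chapters 1 and 4]. Up to exponentially small errors, the first factor depends on the symbols before time $p+t/3$. Likewise the second depends on those after $p+2t/3$.

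**(F2)** For $\omega\in\Omega$ and $0<h'\le h\le1$,
$$\mu(B(\omega,h'))\le C(h'/h)^2\mu(B(\omega,h)).$$
Indeed, the conditional densities of $\nu$ on local unstable plaques are bounded above and below [16]. Each plaque times $\mathbb T^k$ has dimension at least two. For $h$ small and $h'/h$ small, compare the two balls on each such product and integrate. The other cases follow by enlarging $C$.

### 8.1 Clusters in the orbit

Fix a small $\epsilon>0$ and let $\omega_t=f_\rho^t\omega_0=(x_t,\theta_t)$. With $N_2=\lceil N^{1+\epsilon}\rceil$ and a small constant $c_0$, put
$$R(\omega)=c_0\min\{h_{N_2}(\omega),N^{-\epsilon}\},\qquad I=N\int R^{-2r}d\mu,\qquad \Delta=N^{-4\epsilon}I^{-1/2}.$$
The function $R$ is 1-Lipschitz and at least $N^{-2}$. Hence $1/\Delta\le N^{O(1)}$. By (1) and the monotonicity of $h_N$ in $N$,
$$\Delta\ge N^{-1/2-r/D-C\epsilon}\tag{10}$$
for infinitely many $N$, with $C$ depending only on $r$. If the lower limit in (1) is a limit, this holds for all large $N$.

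Write $R_t=R(\omega_t)$. For times in $\{0,\dots,N\}$ define
$$\mathcal N_t=\{t'\ne t:|\omega_{t'}-\omega_t|<R_t/2\},\qquad \Gamma_t=\prod_{t'\in\mathcal N_t}\frac{R_t^2}{|\omega_t-\omega_{t'}|^2}.$$
Fix an integer $p_0>2/\epsilon$. Call the orbit *good* if $|\mathcal N_t|<p_0$ for all $t$, and $\sum_tR_t^{-2r}\Gamma_t\le N^\epsilon I$.

**Lemma 10.** *The orbit is good with probability $1-o(1)$.*

*Proof.* Condition on $\theta_0$. By Assumption 3 the phases $\theta_t$ are $d_N$-separated, where $d_N=N^{-(1+\epsilon/4)/k}$. Thus at most $C(h'/d_N)^k$ other phases lie within $h'$ of a given one.

Choose a tame function $g$ with
$$0\le g(\omega,\omega')\le\frac{R(\omega)^2}{|\omega-\omega'|^2}\mathbf 1_{\{|\omega-\omega'|<R(\omega)\}},$$
and with equality on the right when $cd_N\le|\omega-\omega'|<R(\omega)/2$. Let $\omega=(x,\theta_t)\in\Omega$. Splitting into dyadic distances $h'\in[cd_N,R(\omega)]$ gives
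$$\sum_{t'\ne t}\int g\big(\omega,(x',\theta_{t'})\big)d\nu(x')\le Cd_N^{-k}\sum_{h'}\frac{R(\omega)^2}{h'^2}\,\mu(B(\omega,Ch'))\le\frac{C\lambda\,d_N^{-k}}{N_2}\le N^{-\epsilon/2}.\tag{11}$$
Here we used (F2), the smallness of $c_0$, and $\mu(B(\omega,R(\omega)/c_0))\le1/N_2$.

For $p\le p_0$, let
$$X_{t,p}=\sum\prod_{i=1}^pg(\omega_t,\omega_{t_i'}),$$
summed over distinct times $t_1',\dots,t_p'$ different from $t$, with $X_{t,0}=1$. A term vanishes identically unless its phases lie within $CN^{-\epsilon}$ of each other. In that case Assumption 3 forces its $p+1$ times to be $\lambda^2$-separated.

For such times, the base points may be replaced by independent samples of $\nu$, with negligible error in the expectation of a tame function. To see this, use a partition of unity at scale $e^{-\lambda^{3/2}}$ and apply (F1) $p$ times. By (11), up to negligible terms,
$$\mathbb EX_{t,p}\le N^{-p\epsilon/2},\qquad \mathbb E[R_t^{-2r}X_{t,p}]\le N^{-p\epsilon/2}\,\mathbb ER_t^{-2r}.$$

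If $|\mathcal N_t|\ge p_0$, then $X_{t,p_0}\ge1$. So with probability $1-o(1)$ this happens for no $t$. In that case $\Gamma_t\le\sum_{p<p_0}X_{t,p}$. Average over $\theta_0$ and apply Markov's inequality. ∎

### 8.2 What an unknown sensor conceals

Put $\sigma=r+L/2+\epsilon$. Let $V$ be a centered stationary Gaussian field on $\mathbb R^L$ with $d$ independent components, each of spectral density $(1+|\xi|^2)^{-\sigma}$. Its paths are almost surely $C^r$, and each component has reproducing kernel space $H^\sigma(\mathbb R^L)$ [17].

Put $\psi=\phi+\lambda^{-2}V$. For a configuration $y=(y_0,\dots,y_N)$ in $\mathbb R^L$, let $\mathbb P_y$ be the law of $(\psi(y_t))_t$.

**Lemma 11 (Resolution of the record).** *If the orbit $\boldsymbol\omega=(\omega_t)$ is good and $\max_t|y_t-\omega_t|\le\Delta$, then $d_{\rm TV}(\mathbb P_y,\mathbb P_{\boldsymbol\omega})\le C\lambda^2N^{-\epsilon}$.*

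*Proof.* We may take $d=1$. Goodness implies that all $R_t$ and all distances $|\omega_t-\omega_{t'}|$ are at least $\frac12(N^\epsilon I)^{-1/2}$. This is much larger than $\Delta$. So passing from $\boldsymbol\omega$ to $y$ changes these distances by factors $1+o(1)$.

Take a smooth $\varphi_0$ supported in $B(0,1/16)$, with $\varphi_0(0)=1$. Put
$$U_t(x)=\varphi_0\Big(\frac{x-y_t}{R_t}\Big)\prod_{t'\in\mathcal N_t}\frac{\langle x-y_{t'},\,y_t-y_{t'}\rangle}{|y_t-y_{t'}|^2},\qquad x\in\mathbb R^L.$$
Then $U_t(y_t)=1$ and $U_t(y_{t'})=0$ for $t'\neq t$. The derivatives of order $l$ are $O(\Gamma_t^{1/2}R_t^{-l})$.

Consider the indices with $R_t\in[\bar R,2\bar R)$. If two of their supports meet, each index is a neighbor of the other. So at most $p_0$ supports overlap at a point. Summing over these indices, for any real numbers $a_t$,
$$\Big\|\sum a_tU_t\Big\|_{H^l}^2\le C\bar R^{L-2l}\sum a_t^2\Gamma_t.$$
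This holds for integer $l$, and by the interpolation inequality for $l=\sigma$. There are $O(\lambda)$ dyadic values of $\bar R$, all at least $cN^{-2}$.

Let $\Sigma$ be the covariance of $\mathbb P_y$. Up to a fixed normalization, $a^\top\Sigma^{-1}a$ is $\lambda^4$ times the least squared $H^\sigma$ norm of an interpolant of $a$. Therefore
$$a^\top\Sigma^{-1}a\le C\lambda^5N^{4\epsilon}\sum_ta_t^2R_t^{-2r}\Gamma_t.\tag{12}$$

Move from $\boldsymbol\omega$ to $y$ along a straight line in unit time. The bound (12) holds throughout. Write the data as $Y=\bar Y+B\xi$, where $\xi$ is white noise and $\Sigma=BB^*$. Since $\|B^*\Sigma^{-1/2}\|=1$, the Fisher information along the path satisfies
$$\mathcal I=|\Sigma^{-1/2}\dot{\bar Y}|^2+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}^2\le|\Sigma^{-1/2}\dot{\bar Y}|^2+2\|\Sigma^{-1/2}\dot B\|_{HS}^2\le2\,\mathbb E[\dot Y^\top\Sigma^{-1}\dot Y].$$
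Now $\mathbb E\dot Y_t^2\le C\Delta^2$. By (12) and goodness,
$$\mathcal I\le C\lambda^5N^{5\epsilon}I\Delta^2\le C\lambda^4N^{-2\epsilon}.$$
The total variation distance is at most the integral of $\sqrt{\mathcal I}$ along the path. ∎

### 8.3 Proof of Theorem 3

**Upper bounds.** For large $N$, the delay maps of the members of $\mathcal C_N$ are embeddings with uniform $C^r$ bounds, as are their inverses. So Theorem 2 applies uniformly and gives the upper bound in (2). The constant forecast $\mu(\phi)$ gives the upper bound in (3).

For (1), partition $\Omega$ into $O(N^{1/2})$ sets of diameter $N^{-c}$. Sample the orbit every $\lambda^2$ steps, ending at the last state whose delay vector is known. By stationarity, the probability that the $i$-th sample enters a new set is nonincreasing in $i$. These probabilities sum to $O(N^{1/2})$. So with high probability the last sample lies within $N^{-c}$ of an earlier one.

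Find the earlier sample with the nearest delay vector, and copy its continuation. The error is $O(N^{-c}e^{\Lambda n})$ with high probability, and is always bounded. This proves (1) for small $c_1$.

**An orthogonality relation.** Let $F$ be any forecaster. Projecting onto a large ball, we may assume $|F|\le B_0$ for a fixed $B_0$. Let $A(y)$ be the mean of $F$ under $\mathbb P_y$. Componentwise, put
$$\tilde A(y)=\inf_{y'}\Big[A(y')+2B_0\Delta^{-1}\max_t|y_t-y'_t|\Big].$$
This function is bounded and has Lipschitz norm $N^{O(1)}$. By Lemma 11 it equals $A+o(1)$ on good orbits.

Let $b$ be a fixed Lipschitz function with $\int b(x,\theta)d\nu(x)=0$ for all $\theta$. Condition on $\theta_0$, apply (F1) to $\tilde A$, and use Lemma 10. For $C_1$ large, uniformly in $F$ and in $n\ge C_1\log N$,
$$\mathbb E\langle A(\boldsymbol\omega),\,b(\omega_{N+n})\rangle=o(1).\tag{13}$$

Each lower bound below uses a random system that belongs to $\mathcal C_N$ with probability $1-o(1)$. Since $F$ is bounded, its worst mean square error is at least the average one, up to $o(1)$.

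**Lower bound in (2).** Use the system $(\rho,\psi)$. By Jensen's inequality, the mean square error is at least
$$\mathbb E|A(\boldsymbol\omega)-\phi(\omega_{N+n})|^2-o(1).$$
By (13) with $b=\phi^{(c)}$, and since $\phi^{(c)}\perp\phi^{(d)}$, this is at least $\|\phi^{(c)}\|_{L^2(\mu)}^2-o(1)$.

**Lower bound in (3), when $\kappa=3/2+r/D$.** Let $v$ be uniform on $[-\Delta_0,\Delta_0]^k$, where $\Delta_0=c\Delta/N$. Use the system $(\rho+v,\psi)$. Its orbit $S_{tv}\omega_t$ stays within $\Delta$ of $\omega_t$ for $t\le N$. By Lemmas 10 and 11, the mean square error is at least
$$\mathbb E\big|A(\boldsymbol\omega)-\phi(S_{(N+n)v}\,\omega_{N+n})\big|^2-o(1).\tag{14}$$

If $n\ge\lambda/\Delta_0$, the law of $(N+n)v$ on $\mathbb T^k$ is within $o(1)$ of uniform in total variation. We may thus replace the target by $\phi(x_{N+n},\theta')$, with $\theta'$ uniform and independent. Expand the square about $\mu(\phi)$, and apply (13) to
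$$b(x,\theta)=\int\phi(x,\theta')d\theta'-\mu(\phi).$$
It follows that (14) is at least $\|\phi-\mu(\phi)\|_{L^2(\mu)}^2-o(1)$. By (10), $\lambda/\Delta_0\le N^{\kappa+C\epsilon}$ along the required sequence.

**Lower bound in (3), when $\kappa=1+r/k$.** Now take $\Delta_0=N^{-1-r/k-(r+3)\epsilon}$, and again let $v$ be uniform on $[-\Delta_0,\Delta_0]^k$. Dirichlet's theorem and Assumption 3 give $j\neq0$ with
$$|j|\le CN^{(1+\epsilon)/k},\qquad N^{-1-2\epsilon}\le\|j\cdot\rho\|_{\mathbb T}\le N^{-1-\epsilon}.$$
Let $\tau_v$ be the representative of $j\cdot(\rho+v)$ modulo one that is nearest to zero. Since $|j\cdot v|\le CN^{-1-3\epsilon}$, we have $|\tau_v|\asymp\|j\cdot\rho\|_{\mathbb T}$.

Choose a smooth 1-periodic function $\varsigma$ with $\varsigma(u)=u$ on $[1/\lambda,1-1/\lambda]$ and $\|\varsigma\|_{C^r}\le C\lambda^r$. Put
$$H_v(x,\theta)=\big(x,\ \theta-v\,\varsigma(j\cdot\theta)/\tau_v\big).$$
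This map is within $O(\lambda^rN^{-\epsilon})$ of the identity in $C^r$. Use the system $(\rho+v,\psi\circ H_v)$, which lies in $\mathcal C_N$ with probability $1-o(1)$.

With probability $1-o(1)$, the points $j\cdot\theta_0+t\tau_v$, $t\le N$, stay in the interval where $\varsigma$ is linear. Then
$$H_v(f_{\rho+v}^t\omega_0)=f_\rho^t(\omega^*)\quad\text{for }t\le N,\qquad\text{where }\omega^*=H_v\omega_0.$$
So the record is exactly that of $(\rho,\psi)$ started at $\omega^*$. Given $v$, the law of $\omega^*$ is within $o(1)$ of $\mu$ in total variation. The target is $\phi(S_{(N+n)v}f_\rho^{N+n}\omega^*)+o(1)$.

Hence (14) again bounds the error from below, and the preceding argument applies for $n\ge\lambda/\Delta_0$. In both cases the loss in the exponent is $C\epsilon$, with $C$ depending only on $r$. Rescaling $\epsilon$ completes the proof. ∎

### 8.4 Proof of Proposition 4

Lemma 10 also holds for the $O(N)$ points of the independent segments. Two points of one segment have phases a fixed distance apart. So each nonzero product in $X_{t,p}$ involves independent samples of $\mu$.

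By (F2), all mutual distances exceed $N^{-2}$ with probability $1-o(1)$. Use this in place of $cd_N$ in the definition of $g$. Then (F2) gives
$$N\int g(\omega,\omega')d\mu(\omega')\le C\lambda N/N_2,$$
which replaces (11). The rest of the proof of Lemma 10, and all of Lemma 11, are unchanged.

Let $v$ be uniform on $[-c\Delta,c\Delta]^k$. Replacing $\rho$ by $\rho+v$ moves each point by at most $\Delta$. So the joint law of $v$ and the data is within $o(1)$ of a product law. Any estimator therefore comes within $\Delta/\lambda$ of $\rho+v$ with probability $o(1)$. Now apply (10) and rescale $\epsilon$. ∎
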